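# HORIZON-FREE PAC LEARNING FOR PARTIALLY OBSERVABLE MARKOV DECISION PROCESSES

Claude

*Autonomous unpublished manuscript*

**Abstract**— We determine how many simulation samples are needed to estimate the values of all policies in a class, when the states are partially observable and the policies are stochastic, non-stationary and have memory. Suppose the class has pseudo-dimension $D$, its trajectory laws are dominated with constant $K$, and the return lies in $[0,B]$. We show that order $(B/\epsilon)^2(D\log K+\log(1/\delta))$ samples suffice, and that this order is necessary for every estimator. The bound does not depend on the horizon or on the numbers of states, observations and actions. It covers finite-horizon, discounted and average rewards.

## I. INTRODUCTION

A policy for a large partially observable Markov decision process (POMDP) is often chosen by simulation. One draws $n$ samples of the randomness of the environment, evaluates the candidate policies on these samples, and keeps the best. This is justified if the estimates $\hat V(\pi)$ are close to the values $V(\pi)$ for all candidates at once. We therefore ask for the least $n$ that guarantees

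$$\Pr\Big\{\sup_{\pi\in\Pi}|\hat V(\pi)-V(\pi)|>\epsilon\Big\}\le\delta. \tag{1}$$

Jain and Varaiya [11] posed this as a problem of probably approximately correct (PAC) learning; see also [12]. They assume that the one-step classes have pseudo-dimension at most $d$, and that the law of the history under each policy is at most $K$ times a fixed law. For horizon $T$ and rewards in $[0,R]$, their Theorem 2 states a bound of order

$$\frac{R^2T^2}{\epsilon^2}\Big(dT\log\frac{KTR}{\epsilon}+\log\frac1\delta\Big). \tag{2}$$

Our contribution is to replace (2) by the optimal order

$$\frac{B^2}{\epsilon^2}\Big(D\log K+\log\frac1\delta\Big). \tag{3}$$

Here $B\le R(T+1)$ is the range of the return, and $D$ is the pseudo-dimension of the policies over all time steps together. Always $D\le dT$. When the steps share their parameters, $D$ can be as small as $d$, and (3) saves a full factor of $T$. The bound remains valid for $T=\infty$. Unlike [11], we average over the policy's own randomization within each sample. Section III shows that the estimator of [11] cannot attain (3).

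The difficulty is that one cannot simply cover the trajectory laws. Already for $D=1$ and $K=2$, their covering number in total variation can grow linearly with $T$. We instead approximate only the part of a policy that affects the return. That part has to be found adaptively, and a version of Sauer's lemma for queries with delayed answers bounds the cost of finding it.

The closest other work is that of Kearns, Mansour and Ng [16], whose estimator we use in the scenario form of [18]. For two actions, their bound has $DT$ in place of $D\log K$, up to logarithms. Since $K=2^T$ is always admissible in that case, (3) contains their bound. Other results use Lipschitz conditions [18], bounds on computation [5], or covering numbers together with importance sampling [20].

For deterministic policies, one can count reachable trajectories and apply Sauer's lemma. Such counting appears in work on stopping rules [8], spanning capacity [13] and autoregressive generation [9], [14]. It does not carry over to stochastic policies, which can reach every trajectory while $K$ stays bounded. The general comparisons for stochastic generators in [7] lose a factor of the horizon. We know of no earlier horizon-free bound under the present hypotheses.

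## II. PRELIMINARIES

Consider a POMDP with countable state, action and observation spaces $\mathcal X$, $A$ and $\mathcal Y$. The initial state $x_0$ has law $\lambda$, and the observation $y_t$ has law $\nu(\cdot|x_t)$. The history is $h_t=(y_0,a_1,y_1,\dots,a_t,y_t)$. A policy draws $a_t$ from $\pi(\cdot|h_{t-1})$, after which $x_t$ is drawn from $P_{a_t}(x_{t-1},\cdot)$. Write $P^\pi$ for the law of the trajectory up to the horizon $T\le\infty$.

The *return* $G$ is any measurable function of the trajectory with values in $[0,B]$, and $V(\pi)=\mathbb E^\pi G$. We take the class $\Pi$ to be countable, to avoid questions of measurability. Logarithms are natural. The letters $c,C$ denote positive absolute constants that may change from line to line.

The pseudo-dimension of a class of real functions $f$ is the VC-dimension of the binary functions $(x,u)\mapsto\mathbf 1\{f(x)>u\}$. We make two assumptions, with $D\ge1$ and $K\ge2$.

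**(A1)** The functions $(h,a)\mapsto\pi(a|h)$, $\pi\in\Pi$, on histories of all lengths, have pseudo-dimension at most $D$.

**(A2)** For each finite $t\le T$, $\ \sum_{h_t}\sup_{\pi\in\Pi}P^\pi(h_t)\le K$.

Let $d_t$ be the pseudo-dimension at step $t$ alone. Subsets of shattered sets are shattered, so (A1) holds with $D=\sum_t d_t$. The domination condition in [11, Theorem 2] is $P^\pi(x_t,h_t)\le K\lambda_{t+1}(x_t,h_t)$ for some probability measures $\lambda_{t+1}$. Summing it gives (A2).

Points $\omega_1,\dots,\omega_m$ are *$\epsilon$-shattered* by a class $\mathcal F$ if there are numbers $c_i$ and functions $f_\theta\in\mathcal F$, $\theta\in\{\pm1\}^m$, such that $\theta_i(f_\theta(\omega_i)-c_i)\ge\epsilon$ for all $i$ and $\theta$. The largest such $m$ is $\mathrm{fat}_\epsilon(\mathcal F)$. We write $\mathcal N$ for covering numbers and use four known facts.

**(F1)** Consider a finite binary class of VC-dimension at most $D$, a measure of total mass at most one, and $0<\eta<1$. There is a set of at most $CD/\eta^2$ points such that any two functions agreeing on it differ on a set of measure at most $\eta$. This is the $\epsilon$-net theorem [10], applied to symmetric differences.

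**(F2)** If $\mathcal F$ takes values in $[0,1]$, then for every probability measure $\mu$ and $0<u<1$ [17, Theorem 1],
$$\log\mathcal N(u,\mathcal F,L_2(\mu))\le C\,\mathrm{fat}_{cu}(\mathcal F)\log(2/u).$$

**(F3)** For such a countable class and the empirical measure $\mu_n$ of $n$ independent samples, symmetrization and Dudley's inequality give
$$\mathbb E\sup_f|\mu_nf-\mu f|\le \frac{C}{\sqrt n}\,\mathbb E\int_0^1\sqrt{1+\log\mathcal N(u,\mathcal F,L_2(\mu_n))}\,du .$$
By the bounded differences inequality, the supremum exceeds its mean by more than $\sqrt{\log(1/\delta)/(2n)}$ with probability at most $\delta$. See [6].

**(F4)** For $\epsilon,\delta\le c$, agnostic learning of a binary class of VC-dimension $v\ge1$, to excess error $\epsilon$ with confidence $1-\delta$, requires $c(v+\log(1/\delta))/\epsilon^2$ samples [3, Chapter 5].

## III. THE SIMULATION MODEL

A sample fixes the randomness of the environment and leaves that of the policy free.

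*Definition 1 (Scenario estimator):* A *scenario* $\omega$ consists of $x_0\sim\lambda$ and independent uniform variables, one for each transition and each observation. Given an action sequence, these generate the states and observations by inversion of the distribution functions of $P_a(x,\cdot)$ and $\nu(\cdot|x)$. Let $V_\omega(\pi)$ be the expected return of $\pi$ when $\omega$ is held fixed. For independent scenarios $\omega_1,\dots,\omega_n$, set
$$\hat V(\pi)=\frac1n\sum_{i=1}^nV_{\omega_i}(\pi).$$

Running $\pi$ on a random scenario produces the law $P^\pi$, so $\hat V(\pi)$ is unbiased. For finite $T$, define
$$K(\omega)=\sum_{a_1,\dots,a_T}\ \sup_{\pi\in\Pi}\ \prod_{t=1}^T\pi(a_t|h_{t-1}),$$
where the histories are generated by $\omega$ and the actions.

*Lemma 1:* Under (A2), $\mathbb EK(\omega)\le K$.

*Proof:* Let $\psi(h_T)$ be the probability of the observations in $h_T$ when its actions are applied in open loop. Then $P^\pi(h_T)=\psi(h_T)\prod_t\pi(a_t|h_{t-1})$, and $\psi$ does not depend on $\pi$. Hence
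$$\mathbb EK(\omega)=\sum_{h_T}\psi(h_T)\sup_\pi\prod_t\pi(a_t|h_{t-1})=\sum_{h_T}\sup_\pi P^\pi(h_T)\le K.\qquad\blacksquare$$

The simulator of [11] also fixes the policy's randomness, by inverting the distribution function of the induced transition law. Two examples explain why we do not use it.

(i) Let $A=\{0,1\}$ and $T\ge3$. The state records the actions, and $G$ is their parity. For $j<T$, policy $\pi_j$ plays $1$ at time $j$ and tosses a fair coin at all other times. Then $D=1$, (A2) holds with $K=2$, and all values equal $1/2$.

If the coins are part of the sample, the returns of the $T-1$ policies are independent fair bits. Some estimate then equals $1$ with probability $1-(1-2^{-n})^{T-1}$, so order $\log T$ samples are needed. The trajectory laws in this example are also at pairwise total variation distance $1/2$.

(ii) Let $T=1$. Three actions lead respectively to state $0$, to a uniform state in $\{1,\dots,N\}$, and to state $N+1$. Policy $k$, for $0\le k\le N/2$, uses the probabilities $(k/(2N),\,1/2,\,1/2-k/(2N))$. Again $D=1$ and $K=2$ are admissible. Give the two outer states reward zero, so that all policies have the same value.

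Inversion sends the noise $u$ to state $\lceil2Nu\rceil-k$ whenever this is an inner state, which is always the case for $u\in(1/4,1/2]$. Given $n$ noise values, a greedy choice finds at least $N/(2n^2)$ policies that visit disjoint sets of inner states. Choose the inner rewards as independent fair bits. With probability tending to one as $N\to\infty$, one of these policies sees only zeros at inner states and another sees only ones. Their estimates differ by at least the fraction of noise values in $(1/4,1/2]$. By averaging, the same holds for some fixed reward function. Thus that simulator admits no uniform bound independent of the number of states.

## IV. UNIFORM ESTIMATION UNDER POLICIES WITH MEMORY

We begin with the counting lemma. It shows that in every round one can afford exponentially many queries at every delay.

*Lemma 2:* Let $f$ be an unknown member of a binary class of VC-dimension at most $D$, and let $b\ge1$ be an integer. A deterministic procedure runs in rounds $s=0,\dots,N-1$. In round $s$ it sees the answers delivered at times at most $s$. For each $j=1,\dots,N-s$, it then submits at most $Db^j$ points, and the values of $f$ at these points are delivered at time $s+j$. The number of possible answer sequences is at most $(2eb)^{DN}$.

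*Proof:* Pad each batch to exactly $Db^j$ queries. Each query occupies a *slot* with a fixed submission time and delay. Order the slots by delivery time, and let $\mathcal W$ be the set of answer strings.

Call a set $S$ of slots *admissible* if, for every $u\ge0$ up to the string length, there is a prefix of length $u$ whose extensions in $\mathcal W$ shatter the slots of $S$ after position $u$. Here any nonempty family shatters the empty set.

There are at least $|\mathcal W|$ admissible sets. This follows from the induction of Pajor [19], in the ordered form of [2]. Split $\mathcal W$ according to the first bit, and delete that bit to obtain $\mathcal W_0$ and $\mathcal W_1$. A set admissible for either family is admissible for $\mathcal W$. If it is admissible for both, it remains admissible when the first slot is added. So the count for $\mathcal W$ is at least the sum of the two counts. The claim is trivial for empty families and for strings of length zero.

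Fix an admissible $S$ and a round $s$. Strings that agree on the answers delivered by time $s$ have the same query in every slot submitted by time $s$. Therefore at most $D$ slots of $S$ are submitted by time $s$ and delivered after it. Summing over $s$, the total delay of $S$ is at most $DN$. Hence
$$|\mathcal W|\le(2b)^{DN}\prod_{\text{slots}}\big(1+(2b)^{-\text{delay}}\big)\le(2b)^{DN}\exp\Big(ND\sum_{j\ge1}2^{-j}\Big).\qquad\blacksquare$$

The next lemma is the main technical step. Its proof is in the appendix.

*Lemma 3:* Assume (A1), $T<\infty$ and $B=1$. Let $0<\epsilon<1$ and $\ell\ge1$. If $m$ scenarios with $K(\omega_i)\le e^\ell$ are $\epsilon$-shattered by the functions $\omega\mapsto V_\omega(\pi)$, then
$$m\le C\,\frac{D\ell}{\epsilon}\log^4\frac2\epsilon .$$

We can now prove the main result.

*Theorem 1:* Consider a POMDP with horizon $T\le\infty$ and return in $[0,B]$. Let $\Pi$ be a class of stochastic, history-dependent policies satisfying (A1) and (A2). Then
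$$\mathbb E\sup_{\pi\in\Pi}|\hat V(\pi)-V(\pi)|\le CB\sqrt{\frac{D\log K}{n}}. \tag{4}$$
Moreover, for $\epsilon>0$ and $0<\delta<1$, the guarantee (1) holds whenever
$$n\ge C\,\frac{B^2}{\epsilon^2}\Big(D\log K+\log\frac1\delta\Big).$$

*Proof:* Scale so that $B=1$, and first let $T<\infty$. Put $\hat K=\max\{K,\frac1n\sum_iK(\omega_i)\}$. By Lemma 1, $\mathbb E\hat K\le2K$.

Fix $0<u<1$. At most a fraction $u^2/4$ of the sampled scenarios have $K(\omega_i)>4\hat K/u^2$. Setting the functions $V_\omega(\pi)$ to zero on these scenarios moves each by at most $u/2$ in the empirical $L_2$ norm. Lemma 3 applies to the remaining scenarios with $\ell=\log(4\hat K/u^2)$. By (F2), the empirical covering number satisfies
$$\log\mathcal N(u)\le C\,D\log\hat K\cdot\frac{\log^6(2/u)}{u}.$$
The square root of the last factor is integrable on $(0,1)$. Thus (F3) and Jensen's inequality give (4).

Now let $T=\infty$ and take a finite subclass of $\Pi$. Let $G_t$ be the conditional expectation of $G$ given the first $t$ steps, under the average of the laws $P^\pi$ in the subclass. By martingale convergence, $G_t\to G$ in $L_1(P^\pi)$ for each of these policies. Their values therefore converge, and their estimates converge in $L_1$. So (4) passes from $G_t$ to $G$. Monotone convergence extends it to all of $\Pi$.

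The last assertion follows from (4) and the concentration bound in (F3). $\blacksquare$

The bound is optimal at every horizon.

*Theorem 2:* Let $D\ge1$ be an integer, $K\ge2$ and $1\le T\le\infty$. There are a class $\Pi$ and a family of POMDPs, differing only in $\lambda$ and satisfying (A1) and (A2), with the following property. For $\epsilon\le cB$ and $\delta\le c$, any estimator that uses $n$ scenarios and satisfies (1) throughout the family has
$$n\ge c\,\frac{B^2}{\epsilon^2}\Big(D\log K+\log\frac1\delta\Big).$$
The dimensions $d_t$ may be prescribed arbitrarily, subject to $\sum_td_t=D$.

*Proof:* Let $k=\lfloor\log_2K\rfloor$ and $A=\{0,1\}^k$. Assign to each $j\in\{1,\dots,D\}$ a time $t(j)$, using time $t$ exactly $d_t$ times. The initial state is a triple $(j,l,\sigma)$ with $1\le l\le k$ and $\sigma\in\{0,1\}$, drawn from an arbitrary law $\lambda$. Only $j$ is observed. At time $t(j)$, the state records whether bit $l$ of the action equals $\sigma$. The return is $B$ if it does, and zero otherwise.

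For $\theta\in\{0,1\}^{D\times k}$, policy $\pi_\theta$ plays the row $\theta_j$ at time $t(j)$ and the zero string at all other times. Each $j$ allows at most $2^k$ histories of a given length, so (A2) holds. Wherever the policies differ, $\pi_\theta(a|h)=\mathbf 1\{\theta_j=a\}$. A shattered set thus contains at most one point for each $j$, and one point for each $j$ can be shattered. This gives the stated dimensions.

A scenario reveals nothing about $\lambda$ beyond its initial state. Also, $1-V(\pi_\theta)/B$ is the error of the classifier $(j,l)\mapsto\theta_{jl}$ in predicting $\sigma$. Maximizing an estimate that satisfies (1) therefore learns a class of VC-dimension $Dk$ to excess error $2\epsilon/B$. Now apply (F4). $\blacksquare$

*Remarks.* 1. In [11], the dimension hypothesis is placed on the induced transition functions. Since histories contain actions, we read it for the transitions of the pair $(x_t,h_t)$. These equal $\pi(a|h)P_a(x,x')\nu(y|x')$ and have pseudo-dimension $d_t$.

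2. The number $n$ counts scenarios, which are reused across policies. It does not count simulator calls. Exact computation of $V_\omega(\pi)$ is unnecessary: one may run $\pi$ once on each scenario with fresh action noise. For $J$ policies, even if chosen adaptively, Hoeffding's inequality bounds the additional error by $B\sqrt{\log(2J/\delta)/(2n)}$ with probability at least $1-\delta$.

## V. DISCOUNTED AND AVERAGE REWARDS

Let $r:\mathcal X\to[0,R]$ and $T=\infty$. For the discounted return $\sum_{t\ge0}\gamma^tr(x_t)$, we obtain the optimal form of (2).

*Corollary 1:* Assume (A2) and $d_t\le d$ for all $t$, where $d\ge1$. Let $D\le\infty$ be as in (A1). Then (1) holds for
$$n\ge\frac{CR^2}{(1-\gamma)^2\epsilon^2}\Big(\min\Big\{D,\frac d{1-\gamma}\Big\}\log K+\log\frac1\delta\Big).$$
This order is necessary for $\gamma\ge1/2$, $\epsilon\le cR/(1-\gamma)$ and $\delta\le c$.

*Proof:* The bound with $D$ is Theorem 1. For the other bound, apply (4) to each reward $r(x_t)$, with dimension at most $d(t+1)$. The expected uniform error is at most
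$$CR\sqrt{\frac{d\log K}n}\ \sum_{t\ge0}\gamma^t\sqrt{t+1}\ \le\ CR\sqrt{\frac{d\log K}{(1-\gamma)^3n}}.$$
Concentration follows from (F3).

For necessity, put $T_0=\lfloor1/(1-\gamma)\rfloor$. Use the construction of Theorem 2 with $\min\{D,dT_0\}$ indices, all assigned times at most $T_0$. Add a clock to the state, and on success pay $R$ at every time from $T_0$ onward. The return on success is $R\gamma^{T_0}/(1-\gamma)\ge R/(4(1-\gamma))$. $\blacksquare$

Theorem 1 also applies directly to the average reward, without any mixing assumption.

*Corollary 2:* Under (A1) and (A2), the guarantee (1) holds for $G=\limsup_{t}\frac1t\sum_{s=1}^tr(x_s)$ whenever $n\ge C(R/\epsilon)^2(D\log K+\log(1/\delta))$.

For an example of (A2) at infinite horizon, take a baseline policy that gives each action probability at least $\beta\le1/2$. Suppose each policy in $\Pi$ departs from the baseline at most $k$ times along any history, at times of its own choosing. Then (A2) holds with $K=\beta^{-k}$.

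## VI. CONCLUSIONS

Under bounded pseudo-dimension and domination of the trajectory laws, uniform value estimation in a POMDP has minimax sample complexity of order $(B/\epsilon)^2(D\log K+\log(1/\delta))$. The horizon matters only through $B$, $D$ and $K$. We have not optimized the absolute constants, nor addressed the computational cost of maximizing $\hat V$.

## APPENDIX

We prove Lemma 3. The plan is to query an unknown shattering policy until its values are nearly determined, and then to count the answer sequences with Lemma 2.

Several ingredients have known antecedents. The geometric refinement of earlier queries was suggested by Ambainis's argument for ordered search [1]. Selecting a round with small information gain is as in correlation rounding [21]. Step 2 below uses a Hellinger-type test in the spirit of [4], and Step 5 is a form of the performance difference identity [15].

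### A. The query procedure

Let the policies $\pi_\theta$, $\theta\in\{\pm1\}^m$, shatter the scenarios at levels $c_i$. Form a forest with roots $i=1,\dots,m$, whose nodes at depth $t$ are the strings $(i,a_1,\dots,a_t)$. For a non-root node $v$, let $v^-$ be its parent. Let $p_\theta(v)$ be the probability that $\pi_\theta$ takes the last action of $v$ when it is at $v^-$ in scenario $\omega_i$. By (A1), the functions $(v,u)\mapsto\mathbf 1\{p_\theta(v)>u\}$ have VC-dimension at most $D$. The pairs $(v,u)$ are our queries.

Let $P_\theta$ be the law of the path $Z=(z_0,\dots,z_T)$ that starts at a uniform root and moves according to $p_\theta$. The return is a function $G(Z)$. Under $\mathbb P$, let $\theta$ be uniform and $Z\sim P_\theta$. Then
$$V_{\omega_i}(\pi_\theta)=\mathbb E[G\mid\theta,z_0=i].$$

The hypothesis gives $\sum_z\max_\theta P_\theta(z)\le e^\ell$. Hence all the $P_\theta$ are at most $e^\ell$ times one probability measure, and the mutual information satisfies
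$$I(\theta;Z)\le\ell. \tag{5}$$

Fix $\alpha>0$ below a sufficiently small absolute constant, with $1/\alpha$ an integer. Put
$$L=\log(1/\alpha),\qquad k=\lceil\log_2(1/\alpha)\rceil,\qquad N=k\lceil\ell/\alpha\rceil .$$

We define a procedure with $N$ rounds. For $s\le N$, let $\Theta_s$ be the set of parameters consistent with the answers delivered by time $s$. For $s>N$, put $\Theta_s=\{\theta\}$. Let $\theta^{(s)}$ be the lexicographically first element of $\Theta_s$. Let $Q_s$ be the average of $P_{\theta'}$ over $\theta'\in\Theta_s$, which is the conditional law of $Z$ given $\Theta_s$.

Round $s$ starts with a function $F_s$ from paths to $[-1,1]$ that is determined by $\Theta_s$. If $k$ divides $s$, then $F_s=G$. Within the round, we consider only nodes $v$ whose probability $Q_s(v)$ of being visited is positive. Define
$$q(v)=\frac{Q_s(v)}{Q_s(v^-)},\qquad M_s(v)=\mathbb E_{Q_s}[F_s\mid Z\text{ visits }v],\qquad \xi(v)=M_s(v)-M_s(v^-).$$
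The $\xi$ are martingale increments under $Q_s$, so $|\xi|\le2$ and $\sum_vQ_s(v)\xi(v)^2\le1$. Let $[x]_a$ denote the projection of $x$ onto $[-a,a]$, and set
$$\rho_\theta(v)=\frac{p_\theta(v)-q(v)}{p_\theta(v)+q(v)},\qquad \rho^j_\theta(v)=[\rho_\theta(v)]_{\alpha^{-j}|\xi(v)|}\quad(j\ge1).$$

To choose the queries of delay $j$, give $v$ the weight $Q_s(v)\xi(v)^2$ and draw $y$ uniformly from $[-\alpha^{-j}|\xi(v)|,\alpha^{-j}|\xi(v)|]$. Since $\rho_\theta(v)$ is increasing in $p_\theta(v)$, asking whether $\rho_\theta(v)>y$ is a query of the allowed kind. Two parameters $\theta',\theta''$ give different answers on a set of measure
$$\frac{\alpha^j}2\sum_vQ_s(v)\,|\xi(v)|\,|\rho^j_{\theta'}(v)-\rho^j_{\theta''}(v)|.$$

Submit the set given by (F1) with $\eta=\alpha^{7j}/2$. It has at most $D\alpha^{-15j}$ elements and ensures that
$$\sum_vQ_s(v)\,|\xi(v)|\,|\rho^j_{\theta'}(v)-\rho^j_{\theta''}(v)|\le\alpha^{6j}\qquad\text{for all }\theta',\theta''\in\Theta_{s+j}. \tag{6}$$
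When $s+j>N$, no queries are submitted and (6) is trivial.

It remains to define $F_{s+1}$. Given $\theta$ and $Z$, draw independent auxiliary nodes $z'_1,\dots,z'_T$, where $z'_t$ is a child of $z_{t-1}$ chosen according to $q$. For a function $f$ on nodes, write
$$\Sigma^*f=\sum_{t=1}^T\big(f(z_t)+f(z_t')\big),$$
and write $\Sigma^*_{\le t}f$ for the partial sums. Let $F_s'(Z)$ be the average over the auxiliary nodes of
$$\big[\Sigma^*\xi\rho^1_{\theta^{(s+1)}}\big]_{1/2},$$
and let $F'_s=0$ on $Q_s$-null paths. Then $|F'_s|\le1/2$, and $F'_s$ is determined by $\Theta_{s+1}$. Unless $k$ divides $s+1$, set $F_{s+1}=2F'_s$.

This completes the procedure. By Lemma 2, the entropy of its outcome satisfies
$$H(\Theta_N)\le DN\log(2e\alpha^{-15})\le CD\ell L^2/\alpha. \tag{7}$$

### B. Most rounds reveal little

Define
$$I_s=\mathbb E\log\frac{Q_{s+1}(Z)}{Q_s(Z)},\qquad \mathcal E_s=\{Q_{s+j}(Z)>e^{2j}Q_s(Z)\text{ for some }j\ge1\}.$$

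*Lemma 4:* We have $I_s\ge0$ and $\sum_{s<N}\big(I_s+\mathbb P(\mathcal E_s)\big)\le2\ell$.

*Proof:* Each $I_s$ is an expected relative entropy. Their sum over all $s\ge0$ telescopes to $I(\theta;Z)$, which is at most $\ell$ by (5).

Put $g_s=(\log(Q_{s+1}(Z)/Q_s(Z))-1)_+$. Integrating the inequality $x(\log x-1)_+\le x\log x-x+1$ against $Q_s$, with $x=Q_{s+1}/Q_s$, gives $\mathbb Eg_s\le I_s$.

If $\mathcal E_s$ occurs, then $g_s+\dots+g_{s+j-1}>j$ for some $j$. Starting from the left, cover all such indices $s$ by disjoint intervals of this kind. The number of these indices is then at most $\sum_sg_s$. Taking expectations gives $\sum_s\mathbb P(\mathcal E_s)\le\ell$. $\blacksquare$

### C. The effect of one round

A round that reveals little reduces the estimation of $F_s$ to that of $F_s'$, whose bound is half as large.

*Lemma 5:* For $s<N$, let $\zeta=\alpha L+I_s+\mathbb P(\mathcal E_s)$. Then
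$$\mathbb E\,\Big|\,\mathbb E[F_s-F'_s\mid\theta,z_0]-M_s(z_0)\Big|\le CL\zeta .$$

*Proof:* Write $\rho=\rho_\theta$, $\rho^j=\rho^j_\theta$ and $\hat\rho^j=\rho^j_{\theta^{(s+j)}}$. Define
$$X_j=\Sigma^*|\xi||\rho^j-\hat\rho^j|,\qquad Y_j=\Sigma^*|\xi||\rho-\rho^j|,\qquad H_j=\Sigma^*(\rho^j)^2,\qquad \Lambda_j=\frac{Q_s(Z)}{Q_{s+j}(Z)}.$$
Outside $\mathcal E_s$ we have $\Lambda_j\ge e^{-2j}$.

Let $\mathbb E^\circ$ denote expectation when $\theta$ is uniform but $Z$ is drawn from $Q_s$, with auxiliary nodes as before. Suppose $\Phi\ge0$ depends only on $\Theta_{s+j}$, $Z$ and the auxiliary nodes. Conditioning on $\Theta_{s+j}$ gives
$$\mathbb E[\Lambda_j\Phi]\le\mathbb E^\circ\Phi. \tag{8}$$

*Step 1: The approximations are accurate along the true path.* Let
$$\Gamma_u=\Sigma^*|\xi|\,\big|\rho^u_{\theta^{(s+u)}}-\rho^u_{\theta^{(s+u+1)}}\big|.$$
Both parameters lie in $\Theta_{s+u}$, so $\mathbb E^\circ\Gamma_u\le2\alpha^{6u}$ by (6). By (8),
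$$\mathbb E[\Gamma_u\mathbf 1_{\mathcal E_s^c}]\le2e^{2u+2}\alpha^{6u}\le\alpha^{5u}.$$
Markov's inequality gives $\Gamma_u\le\alpha^{4u}$ for all $u\ge1$, except with probability at most $\mathbb P(\mathcal E_s)+2\alpha$.

The sequence $\theta^{(s+u)}$ eventually equals $\theta$, and projection onto a smaller interval does not increase distances. Hence $X_j\le\sum_{u\ge j}\Gamma_u$. Outside the exceptional event,
$$X_j\le\alpha^{3j}\qquad\text{for all }j\ge1. \tag{9}$$

*Step 2: An exponential inequality.* Fix $j$ and put $f=\hat\rho^j$, so that $|f|\le1$. Consider
$$\Phi=\prod_{t=1}^T\Big(1+\frac{f(z_t)}2\Big)\Big(1-\frac{f(z'_t)}2\Big),\qquad
\Psi=\prod_{t=1}^T\frac{1-f(z_t)/2}{1-(\rho f)(z_t)/2}\cdot\frac{1+f(z'_t)/2}{1-(\rho f)(z'_t)/2}.$$

Under $\mathbb E^\circ$, the nodes $z_t,z_t'$ are independent with the same law, given $\theta$ and the past. The $t$-th factor of $\Phi$ therefore has conditional mean of the form $(1+x)(1-x)\le1$. By (8), $\mathbb E[\Lambda_j\Phi]\le1$.

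Under $\mathbb P$, the two nodes are conditionally independent with laws $p_\theta$ and $q$. The law $p_\theta$ is supported on retained nodes, because $\theta\in\Theta_s$. Since
$$p_\theta(1-f/2)+q(1+f/2)=(p_\theta+q)(1-\rho f/2),$$
the conditional means of the two fractions in $\Psi$ sum to $2$. Their product is at most $1$, so $\mathbb E\Psi\le1$.

Next,
$$\log(\Phi\Psi)=\Sigma^*\big(\log(1-f^2/4)-\log(1-\rho f/2)\big)\ge\Sigma^*(\rho f/2-f^2/3).$$
The Cauchy–Schwarz inequality now yields
$$\mathbb E\big[\sqrt{\Lambda_j}\,e^{\Xi_j}\big]\le1,\qquad\text{where }\ \Xi_j=\Sigma^*(\rho f/4-f^2/6). \tag{10}$$

To bound $\Xi_j$ from below, put $\Delta=f-\rho^j$. Then
$$\rho f\ge(\rho^j)^2-|\rho||\Delta|,\qquad f^2\le(\rho^j)^2+2|\rho||\Delta|+\Delta^2,$$
so $\Xi_j\ge H_j/12-\Sigma^*(|\rho||\Delta|+\Delta^2)$. Also $|\Delta|\le2\alpha^{-j}|\xi|$ and $|\rho|\le\alpha^{-j-1}|\xi|+|\rho-\rho^{j+1}|$. Therefore
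$$\Xi_j\ge H_j/12-2\alpha^{-j-1}X_j-2\alpha^{-j}Y_{j+1}. \tag{11}$$

*Step 3: The projection loses little.* By (10),
$$\mathbb P\big(\mathcal E_s^c\cap\{\Xi_j>2jL\}\big)\le e^{j-2jL}\le\alpha^j .$$
Let $\mathcal G$ be the event that (9) holds and $\Xi_j\le2jL$ for every $j$. Then $\mathbb P(\mathcal G^c)\le\mathbb P(\mathcal E_s)+4\alpha$.

Put $S=\sup_jH_j/j$, which is finite because $H_j\le2T$. Wherever $\rho^{u+1}\ne\rho^u$, we have $|\xi|\le\alpha^u|\rho^{u+1}|$. Thus $|\xi||\rho^{u+1}-\rho^u|\le\alpha^u(\rho^{u+1})^2$ at every node. Summing over $u\ge j$ gives
$$Y_j\le\sum_{u\ge j}\alpha^uH_{u+1}\le2S(j+1)\alpha^j. \tag{12}$$

On $\mathcal G$, inequalities (9), (11) and (12) give
$$H_j/12\le\Xi_j+2\alpha+12\alpha jS\le 2jL+2\alpha+12\alpha jS.$$
Dividing by $j$ and taking the supremum, we get $S\le24L+24\alpha+144\alpha S$. Since $\alpha$ is small, $S\le50L$. Consequently, on $\mathcal G$,
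$$X_1+Y_1\le C\alpha L,\qquad \Xi_1\ge H_1/12-C\alpha L. \tag{13}$$

*Step 4: The correction is small with high probability.* Write $\Lambda=\Lambda_1$. We have $\mathbb E\Lambda\le1$ and $\mathbb E\sqrt\Lambda\ge1+\frac12\mathbb E\log\Lambda=1-I_s/2$. Hence $\mathbb E(1-\sqrt\Lambda)^2\le I_s$. Markov's inequality and the bound $x\le2+(1-x)^2$ give
$$\mathbb P(\sqrt\Lambda<1/2)\le4I_s,\qquad \mathbb E[\sqrt\Lambda\,\mathbf 1_{\mathcal G^c}]\le2\mathbb P(\mathcal G^c)+I_s.$$

By (10), $\mathbb E[\sqrt\Lambda(e^{\Xi_1}-1)]\le I_s/2$. On $\mathcal G$, use $e^{\Xi_1}-1\ge\Xi_1$ and (13). Elsewhere, use $e^{\Xi_1}-1\ge-1$. It follows that $\mathbb E[\sqrt\Lambda\,H_1\mathbf 1_{\mathcal G}]\le C\zeta$, and so
$$\mathbb P(H_1>h)\le C\zeta/h\qquad(0<h\le1). \tag{14}$$

We also need a tail bound for $\Sigma^*\xi^2$. Given only $\Theta_s$, the path has law $Q_s$ and $M_s(z_t)$ is a martingale in $[-1,1]$. After any stopping time, the remaining part of $\Sigma^*\xi^2$ therefore has conditional mean at most $2$. A single step contributes at most $8$. So once the sum first exceeds $12u$, it goes on to exceed $12(u+1)$ with conditional probability at most $1/2$. This gives
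$$\mathbb P(\Sigma^*\xi^2>12k)\le2^{-k}\le\alpha.$$

Take $h=1/(192k)$ in (14). By Cauchy–Schwarz, $\Sigma^*|\xi\rho^1|\le1/4$ except with probability at most $CL\zeta$. Combining this with (13), and using that $\alpha$ is small, we obtain
$$\Sigma^*|\xi\rho|\le1/2,\qquad \Sigma^*|\xi||\rho-\hat\rho^1|\le C\alpha L, \tag{15}$$
except with probability at most $CL\zeta$.

*Step 5: A martingale identity.* Over the children of any retained node, $\sum q\xi=0$. Hence
$$\sum p_\theta\xi=\sum(p_\theta-q)\xi=\sum(p_\theta+q)\rho\xi .$$
It follows that $M_s(z_t)-\Sigma^*_{\le t}\xi\rho$ is a martingale under $\mathbb P$, given $\theta$ and $z_0$.

Stop this martingale when $\Sigma^*_{\le t}|\xi\rho|$ first exceeds $1/2$, or at time $T$ if that never happens. The stopped value $W$ satisfies $|W|\le6$ and $\mathbb E[W\mid\theta,z_0]=M_s(z_0)$.

On the event (15), $W=F_s(Z)-\Sigma^*\xi\rho$. This is within $C\alpha L$ of
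$$W'=F_s(Z)-[\Sigma^*\xi\hat\rho^1]_{1/2}.$$
Both $W$ and $W'$ are bounded by absolute constants, so $\mathbb E|W-W'|\le CL\zeta$. Finally, $\mathbb E[W'\mid\theta,z_0]=\mathbb E[F_s-F_s'\mid\theta,z_0]$ by the definition of $F_s'$. The lemma follows by Jensen's inequality. $\blacksquare$

### D. Proof of Lemma 3

Divide the rounds into $\lceil\ell/\alpha\rceil$ consecutive blocks of length $k$. By Lemma 4, there is a fixed block, starting at some $s_0$, over which the quantities $I_s+\mathbb P(\mathcal E_s)$ sum to at most $2\alpha$. Since $F_{s_0}=G$ and $F_{s+1}=2F'_s$ within the block,
$$\Big|G-\sum_{j=0}^{k-1}2^{-j}\big(F_{s_0+j}-F'_{s_0+j}\big)\Big|\le2^{-k}\le\alpha .$$

Put $w_i=\sum_{j<k}2^{-j}M_{s_0+j}(i)$. These numbers are determined by $\Theta_N$. Lemma 5 gives
$$\frac1m\sum_{i=1}^m\mathbb E\,|V_{\omega_i}(\pi_\theta)-w_i|\le C\alpha L^2 .$$
Choose $1/\alpha=\lceil C'\epsilon^{-1}\log^2(2/\epsilon)\rceil$. Take the absolute constant $C'$ large enough that $\alpha$ is as small as required above and the right side is at most $\epsilon/8$.

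The sign of $w_i-c_i$ can differ from $\theta_i$ only if $|V_{\omega_i}(\pi_\theta)-w_i|\ge\epsilon$. Thus $\Theta_N$ predicts the coordinates of $\theta$ with average error probability at most $1/8$. Fano's inequality and the concavity of the binary entropy $h_2$ give
$$m\log2=H(\theta)\le H(\Theta_N)+m\,h_2(1/8).$$
Since $\log2-h_2(1/8)>1/4$, inequality (7) yields
$$m\le4H(\Theta_N)\le C\,\frac{D\ell}{\epsilon}\log^4\frac2\epsilon.\qquad\blacksquare$$
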